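# The Price of Depth in the Inverted Multi-Index: Sharp Laws for Residual K-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIDX sampler of Chen et al. (2025) approximates a softmax by quantizing the class embeddings with $B$ codebooks of $K$ codewords. Its residual variant learns each codebook by running K-means on the errors of the previous ones. We determine how the accuracy of this procedure depends on $B$ in two regimes, with the dimension $D$ fixed and every stage solved exactly.

In the first regime, the embeddings have a smooth positive density with Gaussian tails, and $\log K\ge C(1+2/D)^{2B}$. We prove a local error law for every depth. For Gaussian embeddings with covariance $\Sigma$ and a fixed query $z\ne0$, the KL-divergence between the proposal and the softmax is
$$K^{-2B/D}\exp\Big(\tfrac12 z^\top\Sigma z\,(1+2/D)^B+\tfrac{B^2}{D}\log(1+2/D)+o(B^2)\Big).$$
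The factor multiplying $K^{-2B/D}$ is doubly exponential in the depth, whereas explicit residual codebooks of the same size achieve $C^B$.

In the second regime, embeddings and queries lie in the unit ball and $B\ge K$. The divergence is always at most $Ce^{-c\sqrt{BK}}$, and on some runs it is at least $e^{-C\sqrt{BK}}$. For fixed $K$, residual K-means therefore needs $\Theta(\log^2(1/\varepsilon))$ codebooks in the worst case to reach divergence $\varepsilon$, although $O(\log(1/\varepsilon))$ well-chosen codebooks suffice.

## 1. Introduction

A softmax over millions of classes is too expensive to evaluate at every training step. Sampled softmax evaluates only a few classes drawn from a proposal, and its accuracy depends on how close that proposal is to the softmax. The MIDX sampler (Chen et al., 2025) builds the proposal from quantized class embeddings. Its bounds on sampling bias, gradient bias, convergence and generalization all pass through the quantization residual.

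How the codebooks are learned is therefore central. Chen et al. find that residual quantization usually beats product quantization, and they note that their sampler extends beyond two codebooks. To estimate the residual, they use the classical $K^{-2/D}$ law for a single codebook. Applying that law once per stage suggests an error of about $K^{-2B/D}$, with a constant factor lost at each stage.

We show that the loss per stage is not constant. K-means gives large cells to rare classes, so the pooled residual has a heavy tail. The next stage gives that tail large cells again. With large codebooks, the tail index approaches $2$ geometrically fast. At index $2$, every octave of residual length carries the same energy, and the codewords must be divided among all the octaves.

Our contributions, all for fixed dimension and exact K-means stages, are as follows.

- **A local error law at every depth.** Let the embedding density $f$ be smooth and positive with Gaussian tails, and let $K$ be large in terms of $B$. The squared residual near $x$ is then proportional to $f(x)^{-1+(1+2/D)^{-B}}$, up to a factor $e^{o(B^2)}$. We find the proportionality constant to the same accuracy (Theorem 1).
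- **The bias from the softmax.** In that regime, with Gaussian embeddings, the divergence exceeds $K^{-2B/D}$ by a factor doubly exponential in $B$ (Theorem 2). Explicit residual codebooks lose only $C^B$ (Theorem 3), so the K-means objective is the cause.
- **The worst-case convergence rate.** For bounded embeddings and $B\ge K$, the worst-case error over embeddings and ties has exponent of order $\sqrt{BK}$ (Theorems 4 and 5). An exponent of order $B\log K$ is attainable with other codebooks.

These are asymptotic laws whose constants depend on $D$. They do not conflict with the experiments of Chen et al., which use two codebooks in high dimension.

## 2. Related Work

### 2.1 Index-Based Softmax Sampling

Adaptive proposals were developed by Bengio and Senécal (2008) and Blanc and Rendle (2018). Chen et al. (2022, 2025) derive them from the inverted multi-index of Babenko and Lempitsky (2014). Theorem 5 of Chen et al. (2025) bounds the divergence by twice the largest residual logit, but does not say how that logit depends on the depth. Bendada and Salha-Galvan (2026) describe the bias caused by cell size and dispersion for one codebook.

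### 2.2 Residual Quantization

Stagewise codebook design is due to Juang and Gray (1982). Residual quantizers now also appear in audio codecs (Zeghidour et al., 2022) and generative retrieval (Rajput et al., 2023). It has long been known that pooling the residuals of different cells loses accuracy; see Barnes et al. (1996) and Gray and Neuhoff (1998). For greedy sign codebooks on $N$ scalars, Guo et al. (2017) prove the rate $(1-1/N)^B$. We know of no earlier matching bounds in the depth for residual K-means.

### 2.3 High-Resolution Theory

The single-codebook theory goes back to Bennett (1948) and Zador (1982). Lee and Neuhoff (1996) derive the asymptotic error distribution, which underlies the analysis of two stages. Graf et al. (2008, 2012) study higher moments and individual cells of one optimal codebook. The insertion and removal arguments in our Lemma 2 are versions of their micro–macro inequalities. The grid in Theorem 3 is a compander in the spirit of Pierce (1970). What is new here is the two-sided control of the whole sequence of stages.

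## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm and put
$$\gamma=1+2/D,\qquad \theta=1/\gamma=D/(D+2).$$
Positive constants $c,C$ may change from line to line and never depend on $B$ or $K$. They may depend on $D$. Outside Section 5.3 and the appendix, they may also depend on the embedding law, the query and the constant $A$ introduced below. The notation $\asymp$ means equality up to such constants.

### 3.1 Residual K-Means

Let $\mu$ be the law of a class embedding $q\in\mathbb R^D$. For $N$ classes it is the empirical law, and a density models the population limit.

Fix $K\ge2$ and set $r_0=q$. At stage $b=1,\dots,B$, choose a codebook of $K$ codewords minimizing $\mathbb E\min_c|r_{b-1}-c|^2$. Let $c_b$ be the codeword nearest to $r_{b-1}$, and put
$$r_b=r_{b-1}-c_b,\qquad E_b=\mathbb E|r_b|^2 .$$
Each way of resolving ties gives a *run*.

Every codeword whose cell has positive mass is the mean of that cell. Hence $\mathbb Er_b=0$ and $\mathbb E|c_b|^2=E_{b-1}-E_b$ for $b\ge1$. Some stage-$b$ codeword therefore has norm at most $\sqrt{E_{b-1}-E_b}$. Summing over stages and applying Cauchy–Schwarz gives
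$$|r_b|\le|q|+\sqrt{bE_0}.\tag{1}$$

### 3.2 MIDX Proposal

For a query $z$, the softmax and the fast MIDX proposal are
$$P(dq)\propto e^{z^\top q}\mu(dq),\qquad Q(dq)\propto e^{z^\top(q-r_B)}\mu(dq).$$
We study $\Delta_B(z)=\mathrm{KL}(Q\Vert P)$, which also enters the generalization bound of Chen et al. (2025).

**Lemma 1.** *Suppose $E_B\le E_0$ and both normalizers are finite. Put $u=z^\top r_B$.*

1. $\Delta_B(z)\le C\,\mathbb E\big[|r_B|^2e^{z^\top q+2|z||r_B|}\big]$.
2. $\Delta_B(z)\ge c\inf_{w\in\mathbb R}\mathbb E_P\min\{1,(u-w)^2\}$.
3. *If $q$, $r_B$ and $z$ are bounded, then $\Delta_B(z)\asymp\mathrm{Var}_\mu(u)$, with constants depending only on those bounds.*

**Proof.** We have
$$\Delta_B=\log\mathbb E_Qe^u-\mathbb E_Qu\le\mathbb E_Q[e^u-1-u]\le\mathbb E_Q[u^2e^{|u|}].$$
By Jensen's inequality, the normalizer of $Q$ is at least $e^{-2|z|\sqrt{E_0}}$. This proves part 1.

Next, $dQ/dP=e^{w-u}$ for a constant $w$. The KL-divergence dominates the squared Hellinger distance $\mathbb E_P(1-e^{(w-u)/2})^2$, which gives part 2.

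Finally, Taylor's formula gives $\Delta_B=\int_0^1(1-t)\mathrm{Var}_{Q_t}(u)\,dt$, where $Q_t\propto e^{tu}Q$. In part 3, the density $dQ_t/d\mu$ is bounded above and below, so these variances are comparable to $\mathrm{Var}_\mu(u)$. ∎

## 4. Residuals of K-Means Codebooks

### 4.1 A Single Stage

Say that a random vector $r$ has *tail* $(\sigma,a)$ if
$$\Pr(|r|>\sigma p^{-a})\le p\qquad\text{for all }p\in(0,1].$$
Then $|r|$ is stochastically dominated by $\sigma W^{-a}$, with $W$ uniform on $(0,1)$. Consequently, if $ka<1$, every event $F$ of probability $p$ satisfies
$$\mathbb E[|r|^k\mathbf 1_F]\le\frac{\sigma^kp^{1-ka}}{1-ka}.\tag{2}$$

**Lemma 2.** *Let $r$ have a density and tail $(\sigma,a)$, where $0<a<1/2$, and put $\tau=1-2a$. Take an optimal codebook with nearest-codeword map $c(r)$, and let $c^\circ$ be a codeword of smallest norm. There is a number $M>0$ with the following properties.*

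1. *A set of codewords other than $c^\circ$, with norms at most $s$ and total cell mass at most $m$, has at most $M(16ms^2/\sigma^2)^\theta$ elements.*
2. *The vector $c(r)$ has tail $(2\sigma,a)$, and $|c^\circ|\le2\sigma$.*
3. $M\ge cK\tau$.
4. *The residual $r'=r-c(r)$ has tail $(C_0\sigma M^{-1/D},a')$, where $1-2a'=\theta\tau$ and $C_0$ depends only on $D$.*

**Proof.** Let
$$G=\sup_v\mathbb E\big(|r'|^2-|r-v|^2\big)_+$$
be the largest gain from inserting one codeword. It is positive and finite. Set $M=(\sigma^2/G)^\theta$.

*Part 1.* Let $m_c$ be the mass of the cell of $c$, and let $d_c$ be the distance from $c$ to the nearest other codeword. Since $c$ is its cell's mean, sending the whole cell to that neighbor costs $m_cd_c^2$. We may then reinsert $c$ anywhere. Distances have only increased, so the available gain is still at least $G$. Optimality gives $m_cd_c^2\ge G$.

For a set $S$ as in the statement, $d_c\le|c-c^\circ|\le2s$. The open balls of radius $d_c/2$ about its codewords are disjoint and lie within distance $2s$ of the origin. Thus $\sum_S d_c^D\le(4s)^D$. Since $2\theta=D(1-\theta)$, Hölder's inequality gives
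$$|S|G^\theta\le\sum_S m_c^\theta d_c^{2\theta}\le m^\theta\Big(\sum_S d_c^D\Big)^{1-\theta}\le(16ms^2)^\theta .$$

*Part 2.* Suppose $F=\{|c(r)|>t\}$ has probability $p>0$. Jensen's inequality in each cell and (2) give
$$tp<\mathbb E[|c(r)|\mathbf 1_F]\le\mathbb E[|r|\mathbf 1_F]\le2\sigma p^{1-a}.$$
This is the tail bound. Also $|c^\circ|\le\mathbb E|c(r)|\le2\sigma$.

*Part 3.* For $i\ge1$, group the codewords with norms in $(2\sigma2^{ai},2\sigma2^{a(i+1)}]$. Let group $0$ contain all shorter ones. Group $i$ has cell mass at most $2^{-i}$, so part 1 gives
$$K-1\le CM\sum_{i\ge0}2^{-\theta\tau i}\le CM/\tau .$$

*Part 4.* Given $p$, put $s=\sigma(p/2)^{-a}\ge\sigma$. On $\{|r|\le s\}$ we have $|r'|\le|r-c^\circ|\le3s$. For $\delta<3s$, cover the ball of radius $s$ by at most $(7s/\delta)^D$ balls of radius $\delta/2$. Inserting the center of one such ball saves at least $3\delta^2/4$ on each of its points with $|r'|>\delta$. Hence, for all $\delta>0$,
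$$\Pr(|r'|>\delta)\le\frac p2+\frac{CGs^D}{\delta^{D+2}}.$$
The right side is at most $p$ when $\delta=C_0\sigma M^{-1/D}p^{-a'}$ with $a'=(aD+1)/(D+2)$. ∎

### 4.2 Following a Group of Classes

Lemma 2 bounds the tail from above. To show that this tail really occurs, we follow small groups of classes through all the stages.

**Assumption 1.** *The law $\mu$ has a positive $C^1$ density $f$ satisfying*
$$f(x)\le Ce^{-c|x|^2},\qquad|\nabla\log f(x)|\le C(1+|x|).$$

This covers nondegenerate Gaussians and their finite mixtures. Every $r_b$ then has a density, since it arises from $q$ by finitely many piecewise translations.

Fix a large constant $A$ and put $R=A\gamma^B$. For $0<a\le1/2$ we have $\log(e/p)\le p^{-2a}/(2a)$, so $q$ has tail $(C/\sqrt a,a)$. Start with $a_0=1/(4R^2)$ and $\sigma_0=CR\ge R$. Repeated use of Lemma 2 gives tails $(\sigma_b,a_b)$ for $r_b$, where
$$\sigma_b=C_0\sigma_{b-1}M_b^{-1/D},\qquad \tau_b:=1-2a_b=\theta^b\Big(1-\frac1{2R^2}\Big),\qquad M_b\ge cK\tau_{b-1}.\tag{3}$$
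In particular, $a_b\ge1/(D+2)$ for $b\ge1$, and
$$D\log(1/\sigma_B)\ge B\log K-\tfrac12B^2\log\gamma-CB.\tag{4}$$

A *group* is a ball $U$ of radius $1/R$ centered at a point $x$ with $|x|\le R$. The density varies by a constant factor on the concentric ball of radius $3/R$. Therefore
$$p:=\mu(U)\asymp R^{-D}f(x)\ge e^{-CR^2}.$$
Define the group's nominal radii by $s_b=\sigma_bp^{-a_b}$. Then $s_0\le CR$, and (3) gives
$$(s_{b-1}/s_b)^D=C_0^{-D}M_bp^{\theta\tau_{b-1}}\ge Ke^{-CR^2}.\tag{5}$$

**Lemma 3.** *Suppose Assumption 1 holds and $\log K\ge CR^2$. There is a number $\Lambda\le e^{CB\log(2B)}$ such that every group $U$ has subsets $U\supseteq U_1\supseteq\dots\supseteq U_B$ with $\mu(U_B)\ge p/2$ and the following properties.*

1. *On $U_b$, we have $s_b/\Lambda\le|r_b|\le\Lambda s_b$.*
2. *The image of $\mu|_{U_b}$ under $r_b$ has density at most $Cp(\Lambda/s_b)^D$.*
3. *For $b\ge2$, on $U_b$, we have $s_{b-1}/(2\Lambda)\le|c_b|\le2\Lambda s_{b-1}$.*

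**Proof.** For a large constant $C_1$, define
$$\Lambda_1=C_1BR^2,\qquad\Lambda_{b+1}=C_1\Lambda_b^{1+\theta^b}\log\Lambda_b,\qquad\Lambda=\Lambda_B.$$
The product $\prod_b(1+\theta^b)$ converges. Hence $\log\Lambda\le CB(1+\log\log\Lambda)$, which gives the stated size of $\Lambda$. By (5) and the condition on $K$,
$$\Lambda s_1\le1/R,\qquad s_{b+1}\le s_b/(2\Lambda^2).\tag{6}$$

Put $U_0=U$. At stage $b$, first remove from $U_{b-1}$ the points with $|r_b|>2\sqrt B\,s_b$, and call the remainder $U'_b$. The tail bound shows that this removes mass at most $p/(4B)$. Let $V$ be the volume of the unit ball. We prove by induction that
$$\text{the image of }\mu|_{U'_b}\text{ under }r_b\text{ has density at most }\frac{p}{4BV}\Big(\frac{\Lambda_b}{s_b}\Big)^D.\tag{7}$$
We then obtain $U_b$ by removing the points with $|r_b|<s_b/\Lambda_b$. By (7), they also have mass at most $p/(4B)$. The total loss is thus at most $p/2$.

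The induction rests on one observation: a stage that uses $L$ codewords on a set multiplies a density bound for that set by at most $L$.

*First stage.* By (6), the codewords used on $U'_1$ lie within $2/R$ of $x$. A point in one of their cells either lies within $3/R$ of $x$ or has $|r_1|>1/R\ge s_1$. These cells therefore have total mass at most $Cp$. By Lemma 2(1) and (5), their number is at most
$$1+CM_1p^\theta\le C(s_0/s_1)^D.$$
The density on $U$ is at most $CpR^D$, and $s_0\le CR$. This proves (7) for $b=1$.

*Later stages.* On $U'_{b+1}$ we have $c_{b+1}=r_b-r_{b+1}$. By (6), its norm lies in $[s_b/(2\Lambda_b),2\Lambda_bs_b]$, which proves part 3.

Cover this range by $O(\log\Lambda_b)$ intervals $(t,2t]$ with $t\ge s_b/(4\Lambda_b)$. By Lemma 2(2), the codewords with norms in one interval have cell mass $m\le(2\sigma_b/t)^{1/a_b}$. Thus
$$\frac{mt^2}{\sigma_b^2}\le Cp^{\tau_b}(s_b/t)^{\tau_b/a_b}\le Cp^{\tau_b}\Lambda_b^{(D+2)\tau_b}.$$
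By Lemma 2(1) and (5), the number of codewords used on $U'_{b+1}$ is at most
$$C(\log\Lambda_b)\,\Lambda_b^{D\theta^b}(s_b/s_{b+1})^D.$$
The definition of $\Lambda_{b+1}$ now gives (7) at stage $b+1$. ∎

### 4.3 Local Error Law

Write
$$S_{B,K}=K^{-2B/D}\gamma^{B^2/D},\qquad\beta_B=B^{3/2}\sqrt{\log(2B)}.$$

**Theorem 1.** *Suppose Assumption 1 holds. For every sufficiently large constant $A$ there is a constant $C$ with the following property. If $B\ge1$, $\log K\ge C\gamma^{2B}$ and $R=A\gamma^B$, then every run satisfies*
$$E_B=S_{B,K}\,e^{O(\beta_B)}.$$
*Moreover, uniformly over $|x|\le R$,*
$$\mathbb E\big[|r_B|^2\;\big|\;|q-x|\le1/R\big]=S_{B,K}\,f(x)^{-1+\theta^B}e^{O(\beta_B)}.$$
*Both estimates are two-sided.*

**Proof.** We first reverse (4), using the fact that groups of very different masses need different codewords.

Let $p_0$ be the mass of the group centered at the origin, so $p_0\asymp R^{-D}\ge e^{-CB}$. For large $A$, a group centered at distance $R$ has mass below $p_0e^{-\gamma^B}$. By continuity, all intermediate masses occur.

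Fix integers $1\le k<l\le B$. Choose groups with masses
$$p_j=p_0(8\Lambda^2)^{-(D+2)j},\qquad0\le j<J:=\Big\lceil\frac{\gamma^k}{(D+2)\log(8\Lambda^2)}\Big\rceil .$$
They exist because $p_j\ge p_0e^{-\gamma^k}$. At every stage $b\ge1$, their nominal radii differ by factors of at least $8\Lambda^2$.

Let $L_{j,b}$ count the stage-$b$ codewords used on the set $U_b$ of group $j$. Lemma 3(3) gives $\sum_jL_{j,b}\le K$ for $b\ge2$. By the AM–GM inequality, some $j$ satisfies
$$\prod_{k<b\le l}L_{j,b}\le(K/J)^{l-k}.$$
For this group, multiply the density bound at stage $k$ by that product. At stage $l$, mass $p_j/2$ lies within radius $\Lambda s_l$. Hence
$$(s_k/s_l)^D\le C\Lambda^{2D}(K/J)^{l-k}.$$
Also $\sigma_k/\sigma_l=(s_k/s_l)\,p_j^{-(a_l-a_k)}$, and $p_j^{-(a_l-a_k)}\le p_j^{-\theta^k}\le e/p_0$. It follows that
$$D\log(\sigma_k/\sigma_l)\le(l-k)(\log K-k\log\gamma)+CB\log(2B).\tag{8}$$
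The first stage uses at most $K$ codewords on the central group. The same volume comparison gives $D\log(1/\sigma_1)\le\log K+CB\log(2B)$.

Now sum (8) over consecutive blocks of length $m=\lceil\sqrt{B\log(2B)}\,\rceil$, allowing a shorter last block. The result is
$$D\log(1/\sigma_B)\le B\log K-\tfrac12B^2\log\gamma+O\big(Bm+B^2\log(2B)/m\big).$$
Together with (4), this proves
$$\sigma_B^2=S_{B,K}\,e^{O(\beta_B)}.\tag{9}$$

For any group $U$, Lemma 3(1) and (2) give
$$\frac{\sigma_B^2p^{\tau_B}}{2\Lambda^2}\le\mathbb E[|r_B|^2\mathbf 1_U]\le\frac{\sigma_B^2p^{\tau_B}}{\tau_B}.$$
Since $|\tau_B-\theta^B|\le R^{-2}$ and $|\log f(x)|\le CR^2$, we have $p^{\tau_B-1}=f(x)^{-1+\theta^B}e^{O(B)}$. This proves the local law. The central group gives the lower bound on $E_B$, and (2) gives $E_B\le\sigma_B^2/\tau_B$. ∎

An index with $K^B$ cells has rate $B\log K$. By Theorem 1, residual K-means wastes about $\frac12B^2\log\gamma$ nats of that rate. The local error is also nearly proportional to $1/f(x)$ at large depth, so rare classes are represented worst.

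## 5. Theoretical Analysis of the Proposal

### 5.1 Bias from the Softmax Distribution

The softmax gives extra weight to rare classes that align with the query. This turns the local law into a much larger loss.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $z\ne0$. If $B\ge1$ and $\log K\ge C\gamma^{2B}$, then every run satisfies the two-sided estimate*
$$\Delta_B(z)=S_{B,K}\,e^{O(\beta_B)}\int e^{z^\top x}f(x)^{\theta^B}dx.$$
*In particular, for Gaussian embeddings with covariance $\Sigma\succ0$,*
$$\log\Delta_B(z)=-\frac{2B}D\log K+\frac{z^\top\Sigma z}2\,\gamma^B+\frac{B^2}D\log\gamma+O(\beta_B).$$

**Proof.** Let $I$ denote the integral, and write $\sigma=\sigma_B$ and $\tau=\tau_B$. Note that $I\ge c$ and $\theta^B/2\le\tau\le\theta^B$. Choose $A$ so large that $f^\tau$ and $f^{\theta^B}$ are both at most $Ce^{-(|z|+1)|x|}$ for $|x|\ge R$.

*Upper bound.* Partition $\mathbb R^D$ into unit cubes $F$ with centers $x_F$. By (2),
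$$\mathbb E[|r_B|^2e^{z^\top q}]\le\frac{C\sigma^2}\tau\sum_Fe^{z^\top x_F}\mu(F)^\tau .$$
Cubes disjoint from the ball of radius $R$ contribute $O(1)$ to the sum. On every other cube, $\log f$ varies by $O(R)$, and $\tau R=O(1)$. Thus $\mu(F)^\tau\asymp f(x)^{\theta^B}$ for $x\in F$, and the sum is at most $CI$. This bounds the contribution of $\{|r_B|\le1\}$ in Lemma 1(1) by $C\sigma^2I/\tau$.

By (4) and the condition on $K$, we may assume that $\log(1/\sigma)$ exceeds any prescribed constant multiple of $\tau^{-2}$. The event $\{|r_B|>1\}$ has probability at most $\sigma^{2/(1-\tau)}$. By (1), the integrand of Lemma 1(1) is at most $e^{C|q|+C\sqrt B}$. Apply Hölder's inequality with exponent $2/\tau$ and use the Gaussian tail of $q$. The contribution of this event is at most
$$e^{C\sqrt B+C/\tau}\,\sigma^{(2-\tau)/(1-\tau)}\le e^{C\sqrt B+C/\tau}\,\sigma^{2+\tau}\le e^{C\sqrt B}\sigma^2 .$$
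Therefore $\Delta_B(z)\le e^{CB}\sigma^2I$.

*Lower bound.* Let $x$ maximize $e^{z^\top x}f(x)^{\theta^B}$ on the ball of radius $R$. The maximum is at least a constant, the ball has volume $e^{O(B)}$, and the integral outside it is $O(1)$. Hence the maximum is at least $e^{-CB}I$.

Apply Lemma 3 to the group centered at $x$. Its residuals on $U_B$ lie within radius $\Lambda s_B$ and have density at most $Cp(\Lambda/s_B)^D$. Any slab of width $cs_B\Lambda^{-2D}$ therefore contains at most $p/4$ of their mass. So, for every $w$, a subset of $U_B$ of mass at least $p/4$ satisfies
$$|z^\top r_B-w|\ge cs_B\Lambda^{-2D}.$$
On this group $dP/d\mu\ge ce^{z^\top x}$, and $s_B\le1$ by (6). Lemma 1(2) gives
$$\Delta_B(z)\ge c\Lambda^{-4D}e^{z^\top x}ps_B^2=c\Lambda^{-4D}\sigma^2e^{z^\top x}p^\tau\ge e^{-CB\log(2B)}\sigma^2I.$$

Equation (9) completes the general statement. For a Gaussian, completing the square gives $\log I=\frac12\gamma^Bz^\top\Sigma z+O(B)$. ∎

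The lower bound was proved for the squared Hellinger distance. It therefore also holds for $\chi^2(P\Vert Q)$, the quantity $d_2-1$ in the gradient-bias bound of Chen et al. (2025). For each fixed $B$, the power of $K$ remains $-2B/D$; Theorem 2 describes the factor multiplying it.

### 5.2 Companded Codebooks

The doubly exponential loss can be avoided without changing the index or the nearest-codeword encoding.

**Theorem 3.** *Under Assumption 1, for all $B$ and $K$ there are $B$ residual codebooks of size at most $K$, independent of the query, such that $\Delta_B(z)\le C^BK^{-2B/D}$. The constant $C$ depends only on $f$, $D$ and $z$.*

**Proof.** Let $l=\lceil\lfloor K^{1/D}\rfloor/2\rceil\ge K^{1/D}/4$. Take the scalar grid $\{i/(l-|i|):i\in\mathbb Z,\ |i|<l\}$. The map $x\mapsto x/(1+|x|)$ sends it to the points $i/l$. Rounding toward zero shows that every real $x$ is within $(1+|x|)^2/l$ of the grid.

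The $D$-fold product of the grid contains $0$ and has at most $K$ points. If $r$ has tail $(\sigma,a)$, use this product scaled by $\sigma$. The next residual has norm at most $4\sqrt D\,\sigma K^{-1/D}(1+|r|/\sigma)^2$. It therefore has tail $(16\sqrt D\,\sigma K^{-1/D},2a)$.

Start with $a=2^{-B-3}$ and $\sigma=C2^{B/2}$. Then $r_B$ has tail $(C^BK^{-B/D},1/8)$. Every codebook contains $0$, so $|r_B|\le|q|$. Lemma 1(1), Cauchy–Schwarz and (2) give
$$\Delta_B(z)\le C\big(\mathbb E|r_B|^4\big)^{1/2}\big(\mathbb Ee^{6|z||q|}\big)^{1/2}\le C^BK^{-2B/D}.\qquad∎$$

Table 1 compares the three designs. Its first row is Theorem 2 with a single codebook.

| Index with at most $K^B$ cells | Codewords | $K^{2B/D}\Delta_B(z)$ |
|---|---|---|
| One K-means codebook | $K^B$ | $\Theta(1)$ |
| Companded residual codebooks | at most $BK$ | at most $C^B$ |
| Residual K-means | $BK$ | $\exp\big((\tfrac12+o(1))\,z^\top\Sigma z\,\gamma^B\big)$ |

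*Table 1: Gaussian embeddings, a fixed query $z\ne0$, and $\log K\ge C\gamma^{2B}$.*

### 5.3 Convergence Rate

We now drop Assumption 1 and allow the depth to exceed the codebook size. Constants here depend only on $D$.

**Theorem 4.** *If $|q|\le1$ almost surely and $|z|\le1$, every run satisfies*
$$\max\{E_B,\Delta_B(z)\}\le C\exp\big(-c\min\{B,\sqrt{BK}\}\big).$$
*For the empirical law of $N$ embeddings, we also have $E_{b+1}\le\big(1-c\min\{1,K/\log(2N)\}\big)E_b$.*

**Proof.** Assume $E_B>0$, since otherwise the first claim is trivial. By (1), $|r_b|\le1+\sqrt B$ for $b\le B$. Put $\ell_b=\log\big(4(1+\sqrt B)^2/E_b\big)$, which is nondecreasing and greater than $1$.

Residuals shorter than $\sqrt{E_b}/2$ carry at most a quarter of the energy. The others lie in $n\le2\ell_b$ shells of the form $t\le|r_b|<2t$. Divide each shell into $2D$ pieces according to the index and sign of a coordinate of largest magnitude.

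On one piece, consider the codeword of length $t/\sqrt D$ along the corresponding signed axis. Compared with the codeword $0$, it saves at least $t^2/D\ge|r_b|^2/(4D)$. Use $0$ together with the codewords of the $K-1$ pieces of largest energy, or of all pieces if there are fewer. Optimality gives
$$E_{b+1}\le\Big(1-\frac3{16D}\min\Big\{1,\frac{K-1}{2Dn}\Big\}\Big)E_b.\tag{10}$$
Summing the increments of $\ell_b$ yields $\ell_B\ge cB\min\{1,K/\ell_B\}$. Hence $\ell_B\ge c\min\{B,\sqrt{BK}\}$. This proves the bound on $E_B$, after reducing $c$ to absorb the polynomial factor.

In particular, $\sum_b\sqrt{E_b}\le C$. The argument for (1) then gives $|r_B|\le C$, so Lemma 1(3) gives $\Delta_B(z)\le CE_B$.

For $N$ embeddings, $|r_b|^2\le NE_b$. We may therefore take $n=O(\log(2N))$ in (10). ∎

The square root cannot be improved, even though every stage is globally optimal.

**Theorem 5.** *For all $B\ge K\ge2$ there are a finite list of embeddings in the unit ball, a unit query $z$ and a run of residual K-means such that*
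$$\min\{E_B,\Delta_B(z)\}\ge\exp(-C\sqrt{BK}).$$
*The list may contain repetitions, and it depends on $B$ and $K$.*

The proof is in Appendix A. For $\varepsilon\le e^{-CK}$, Theorems 4 and 5 show that the worst-case depth needed for divergence $\varepsilon$ is
$$B=\Theta\big(\log^2(1/\varepsilon)/K\big).$$
For comparison, let each stage divide the remaining range of one coordinate into $K$ equal parts, cycling through the coordinates. This gives $|r_B|\le\sqrt D\,K^{-\lfloor B/D\rfloor}$ and needs only $O(\log(1/\varepsilon)/\log K)$ stages.

## 6. Conclusion

We have obtained matching bounds for exact residual K-means in fixed dimension, in two regimes. With Gaussian embeddings and sufficiently large codebooks, the MIDX divergence carries a factor doubly exponential in the depth. With bounded embeddings and fixed codebook size, the worst-case depth is quadratic in $\log(1/\varepsilon)$. Simple residual codebooks avoid both losses, so minimizing the error of the current stage can be a poor way to prepare for later ones.

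We have not determined the rate for Gaussian embeddings when $K$ is fixed and $B\to\infty$. The dependence on a growing dimension also remains open.

## Appendix A. Proof of Theorem 5

We work on a line. Optimal codewords are cell means, so placing the line in $\mathbb R^D$ changes nothing. Fix a small absolute constant $\kappa>0$, and then a rational $\lambda>0$ much smaller than $\kappa$. Constants in $O(\cdot)$ are independent of both. Put
$$n=(K-1)\Big\lceil\sqrt{B/(K-1)}\Big\rceil\le2\sqrt{BK}.$$
We construct $n$ scales of equal energy, each of which requires its own codewords.

### A.1 An Auxiliary Process

A random particle has *level* $j\in\{1,\dots,n\}$ with probability $m_j=\lambda^{4j}$. Otherwise it belongs to the *hub*. Let $y_b$ be its position after stage $b$.

Divide the stages into rounds of length $2n/(K-1)$. In round $t=0,1,\dots$, put
$$s_j=\tfrac12\lambda^{t+2(n-j)},\qquad g=m_js_j^2.$$
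The value $g$ does not depend on $j$. We maintain the following invariant, with positions measured relative to the common position of the hub particles.

- Level $j$ has at most one *old* atom on each side, at $\pm(1+O(\lambda))s_j$. Each has mass $(\frac12+O(\lambda))m_j$.
- Any remaining mass of level $j$ lies on two *new* atoms at $\pm(1+O(\lambda))\lambda s_j$.

Initially the hub is at $0$, and level $j$ is split equally between $\pm s_j$.

A *regular partition* selects $K-1$ old atoms and cuts the line immediately on the hub side of each. Each selected atom shares its cell only with atoms of higher levels.

At stage $b$, choose a regular partition of least within-cell variance for $y_{b-1}$. Subtract from each particle its cell mean $c_b$. Then move the particles of each selected atom onto the two new atoms of their level, by a jump $\xi_b$ with mean zero given the past. If those new atoms do not yet exist, create them at $\pm\lambda s_j$ from the hub. Other particles have $\xi_b=0$. Thus
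$$y_b=y_{b-1}-c_b+\xi_b.$$
At the end of a round no old atoms remain, and the new atoms become old. Since $K-1$ divides $2n$, every stage begins with at least $K-1$ old atoms.

To verify the invariant, note that $\sum_{i>j}m_is_i=O(\lambda^2)m_js_j$. The mean of the cell of a selected level-$j$ atom is therefore within $O(\lambda^2)s_j$ of that atom. The mean of the hub's cell is within $O(\lambda^4)s_1$ of the hub. After subtraction, the selected atom is within $O(\lambda^2)s_j$ of the hub. The required jump thus exists, has probabilities $\frac12+O(\lambda)$, and has size at most $2\lambda s_j$.

An unselected level-$j$ atom moves relative to the hub only when it shares a cell with a selected atom of a level $i<j$. It then moves by at most $2s_i$. Its total displacement in a round is $O(\lambda^2)s_j$. Each atom exists for at most two rounds, so these errors do not accumulate.

### A.2 The Embeddings

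Run the process for $B$ stages and define
$$q=y_0+\sum_{b=1}^B\xi_b,\qquad r_b=q-\sum_{k\le b}c_k=y_b+\sum_{k>b}\xi_k.$$
A particle jumps at most once per round, so $|q|\le1$. The law of $q$ has finite support and rational probabilities. It is therefore the empirical law of a finite list.

We have $\mathbb E[r_b\mid y_b]=y_b$. Thus the law of $r_b$ replaces each atom by a cluster with the same mass and mean. Old clusters have radius $O(\lambda)s_j$, new clusters have radius $O(\lambda^2)s_j$, and the hub remains a point.

### A.3 Every Stage Is Optimal

Consider any optimal codebook for $r_{b-1}$. The codeword serving the hub is its cell's mean, so it is within $O(\lambda^4)s_1$ of the hub. Translate that codeword to $0$. The description of the clusters is unaffected.

The *zone* of an old level-$j$ cluster is the interval $[\kappa s_j,(2-\kappa)s_j]$, reflected if the cluster is on the left. The zones are disjoint. In each zone that contains a codeword, choose one closest to the zone's center as its *representative*. We claim that there are $K-1$ representatives.

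Suppose there are fewer. Some old cluster then has an empty zone. Inserting a codeword at the center of that zone gains at least $(\frac12-O(\kappa))g\ge g/4$.

There is also a codeword $c$ that is neither the hub's codeword nor a representative. Say $c\ge0$. Removing it affects only points $x>c/2$, and sending such a point to $0$ costs at most
$$2xc-c^2\le\min\{x^2,2xc\}.$$
Let $j$ be the first level with $c<4s_j$. If there is none, removal costs nothing. Otherwise its cost is bounded as follows.

- Levels below $j$ are unaffected.
- Levels above $j$ cost at most $\sum_{i>j}4m_is_ic=O(\lambda^2)g$.
- New clusters of level $j$ cost $O(\lambda^2)g$.
- The right old cluster of level $j$, if present, costs $O(\kappa)g$ when $c$ is outside its zone, by the formula $c(2x-c)$.
- When $c$ is inside that zone, send the cluster to the representative $c^*$. Since $|c^*-s_j|\le|c-s_j|$, each point costs at most $2|x-s_j||c-c^*|=O(\lambda)s_j^2$.

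Removal therefore costs $O(\kappa)g<g/4$. Removing $c$ and reinserting it in the empty zone contradicts optimality. This proves the claim.

Now consider the boundary between a level-$j$ representative and the next codeword toward the hub. Its distance from $0$ lies in
$$[\kappa s_j/2,\ (1-\kappa/2+\lambda^2)s_j].$$
It falls in the gap immediately on the hub side of the old cluster. Every optimal partition is therefore regular and splits no cluster.

For regular partitions, the costs for $r_{b-1}$ and $y_{b-1}$ differ by the same within-cluster variance. The partition chosen in A.1 is consequently globally optimal for $r_{b-1}$. Its cell means lie near the hub and the selected atoms, so the same boundary calculation shows that it is their nearest-codeword partition. Thus $r_0,\dots,r_B$ is a run of residual K-means.

### A.4 The Remaining Error

Since $n$ rounds contain $2n^2/(K-1)\ge B$ stages, the process ends within $n$ rounds. Level $n$ is then still at distance at least $\lambda^{n+1}/4$ from the hub. The hub has mass at least $1/2$, and $r_B=y_B$. Hence
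$$E_B=\mathrm{Var}(r_B)\ge\tfrac12\lambda^{4n}\big(\lambda^{n+1}/4\big)^2\ge e^{-C\sqrt{BK}}.$$
Take $z$ along the line. The residual is bounded by the proof of Theorem 4, so Lemma 1(3) gives $\Delta_B(z)\asymp E_B$. ∎
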